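\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\RR}{\mathbb{R}}

\begin{document}
\title{Reference-free recovery of biharmonic sources from multi-frequency phaseless data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phaseless inverse source problems for the planar biharmonic equation are usually treated by adding known point sources. We ask what is lost if these are left out. At the wave numbers of the Fourier method, the modulus of the field on any arc of the measurement circle determines every real-valued source up to one sign, and the phase at each receiver is given by a formula. For finitely many noisy measurements, we find the worst-case error up to constant factors, uniformly in the number of wave numbers, the number of receivers and the noise level. Complex-valued sources have further ambiguities. We describe all of them for sources of nonzero mean: they arise from non-real frequencies at which the source does not radiate.
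\end{abstract}

\noindent\textbf{Keywords:} biharmonic equation, inverse source problem, phase retrieval, uniqueness, optimal stability, non-radiating source

\section{Introduction}

Identifying a source from the waves it emits is a basic task in acoustic imaging and in the monitoring of vibrating plates. One frequency is not enough, because some sources do not radiate at that frequency. Multi-frequency data restore uniqueness, and the stability improves with the bandwidth \cite{BLT,CIL,LYZ}. The Fourier method of Zhang and Guo \cite{ZG}, carried over to the biharmonic equation in \cite{CGYZ}, works with the wave numbers $\pi|l|/a$, where $l\in\mathbb Z^2$ and $|l|_\infty\le N$. Its truncation error for a source in $H^s$ is of order $N^{-s}$.

When only the modulus of the field is measured, the usual remedy is interference with a known wave. Reference point sources were introduced for the Helmholtz equation in \cite{ZGLL,JLZ}. Chang, Guo and Zhao \cite{CGZ} developed this technique for the biharmonic equation. They place two reference sources near each of at least ten arcs, and stably retrieve $u$ and $\Delta u$ from the resulting moduli. In the fixed-frequency uniqueness theorem of Cheng and Xu \cite{CX}, the known wave is the incident field.

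The closest results we know without such a wave rely on the structure of the source. Liu, Shi and Wang \cite{LSW} locate one biharmonic point source of given strength in $\RR^3$. Deng, Liu, Miao and Zheng \cite{DLMZ} obtain uniqueness up to sign in a planar photo-thermal model, provided that two candidates differ by a biharmonic function or by a function that is constant in one direction.

The reference sources of \cite{CGZ} are motivated by the fact that $S$ and $-S$ produce the same moduli. This suggests a question: \emph{apart from this sign, what do the reference sources supply?} For real-valued sources they supply stability and nothing else. The values of $|u|$ alone determine every real $L^2$ source up to sign (Theorem \ref{thm:real}). With $L_N$ wave numbers, $P$ receivers and noise level $\varepsilon$, the worst-case $L^2$ error over the unit ball of $H^s$ has the exact order
\begin{equation}\label{eq:rate}
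n_*^{-s},\qquad n_*:=\min\left\{L_N,\ P,\ \frac{|\log\varepsilon|}{\log(\ee+|\log\varepsilon|/N)}\right\}
\end{equation}
(Theorems \ref{thm:upper} and \ref{thm:lower}). For exact data and enough receivers this is $N^{-2s}(\log N)^{s/2}$, nearly the square of the truncation error of the Fourier method with phases. A complex-valued source of nonzero mean is determined up to a constant phase if and only if it is not of the form $(\Delta^2-\zeta)f$ with $\zeta\notin\RR$ and $f$ compactly supported (Theorem \ref{thm:complex}). These results concern the information in the data. We do not propose a numerical scheme, and we do not classify the ambiguities of complex sources of zero mean.

The proofs start from the logarithmic branch point of the field at $k=0$. The leading terms of the corresponding expansion of an intensity were used in \cite{DLMZ}. We use the whole coefficient of $\log^2k$, which for a real source is the square of an entire function. To extract it from finitely many samples, we make quantitative the proof of Descartes' rule of signs by Rolle's theorem \cite[Part V]{PS}. The complex ambiguities are a restricted form of the zero flipping of Fourier phase retrieval \cite{Aku,Wal}. Complex zeros in the wave number were also used by Klibanov \cite{Kli} in three-dimensional phaseless scattering.

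Section \ref{sec:pre} states the problem and collects the linear tools. Uniqueness for real sources is proved in Section \ref{sec:pr}, and the two sides of \eqref{eq:rate} in Section \ref{sec:stab}. Section \ref{sec:complex} treats complex sources.

\section{Preliminaries}\label{sec:pre}

\subsection{Model problem}

We use the setting of \cite{CGZ}. Let $V_0=(-a,a)^2$, $R>\sqrt2a$ and $\Gamma_R=\{x\in\RR^2:|x|=R\}$. A \emph{source} is a function $S\in L^2(\RR^2)$ with $\operatorname{supp}S\subset V_0$. For $k>0$, the outgoing solution of $\Delta^2u-k^4u=S$ is
\[
u(x,k)=\frac{\ii}{8k^2}\int\left(H_0^{(1)}(k|x-y|)-H_0^{(1)}(\ii k|x-y|)\right)S(y)\dd y .
\]
Quantities belonging to sources $S_1,S_2$ carry the same subscript. Fix $k_0\in(0,1/R)$. The admissible wave numbers are
\[
\KK_N=\left\{\tfrac{\pi}{a}|l|:\ l\in\mathbb Z^2,\ 1\le|l|_\infty\le N\right\}\cup\{k_0\},\qquad \KK_\infty=\bigcup_{N\ge1}\KK_N .
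\]
By Landau's theorem \cite{Lan}, the number of sums of two squares up to $t$ is asymptotic to a constant times $t/\sqrt{\log t}$. Hence $L_N:=\#\KK_N$ is of order $N^2/\sqrt{\log N}$. Our proofs only use that $L_N/N\to\infty$.

Fix an integer $m\ge1$, and let $X_P\subset\Gamma_R$ consist of the $P$ receivers with polar angles $2\pi i/(mP)$, $0\le i<P$. They are spread over an arc of angle $2\pi/m$, which is the full circle if $m=1$. Fix $s>0$, and let $\mathcal A_s$ be the set of real-valued sources with $\|S\|_{H^s(\RR^2)}\le1$.

\begin{problem}[Uniqueness]
Which pairs of sources satisfy $|u_1|=|u_2|$ on $\Gamma_R\times\KK_\infty$?
\end{problem}

\begin{problem}[Stability]\label{pro:stab}
Let $0\le\varepsilon\le1/\ee$. How large can $\min_\pm\|S_1\pm S_2\|_{L^2}$ be if $S_1,S_2\in\mathcal A_s$ and
\begin{equation}\label{eq:noise}
\big||u_1(x,k)|-|u_2(x,k)|\big|\le\varepsilon,\qquad x\in X_P,\ k\in\KK_N\,?
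\end{equation}
\end{problem}

The letters $C$ and $c$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on $a,R,k_0,m$ and $s$.

\subsection{Representation of the radiated field}

For $|x|\ge R$ and $\Re k\ge0$, $k\ne0$, set
\[
M(x,k)=2\int K_0(k|x-y|)S(y)\dd y .
\]
Since $2K_0(-\ii t)=\pi\ii H_0^{(1)}(t)$, we have for $k>0$
\begin{equation}\label{eq:uM}
8\pi k^2u=M(x,-\ii k)-M(x,k),\qquad 8\pi\Delta u=-M(x,-\ii k)-M(x,k).
\end{equation}
We write $\lambda=k^2$ throughout. For $x\in\Gamma_R$ define
\[
\mu_p(x)=\int|x-y|^{2p}S(y)\dd y,\qquad
v(x,\lambda)=\int I_0(k|x-y|)S(y)\dd y=\sum_{p\ge0}\frac{\mu_p(x)}{4^p\,p!^2}\lambda^p .
\]
The moments $\mu_p$ are familiar from the theory of circular means \cite{AQ}. On $\Gamma_R$, $\mu_p$ is a trigonometric polynomial of degree at most $p$. The power series of $K_0$ gives
\begin{equation}\label{eq:Mvw}
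M(x,k)=w(x,k^2)-2v(x,k^2)\log k,
\end{equation}
where, with $\psi$ the digamma function,
\[
w(x,\lambda)=\sum_{p\ge0}\frac{2\lambda^p}{4^p\,p!^2}\int|x-y|^{2p}\left(\psi(p+1)-\log\frac{|x-y|}{2}\right)S(y)\dd y .
\]
We often suppress $x$. From \eqref{eq:uM} and \eqref{eq:Mvw},
\begin{equation}\label{eq:AB}
\begin{gathered}
8\pi k^2u=A(\lambda)\log\lambda+B(\lambda),\\
A(\lambda)=v(\lambda)-v(-\lambda),\qquad B(\lambda)=w(-\lambda)-w(\lambda)+\ii\pi v(-\lambda).
\end{gathered}
\end{equation}
With the notation $h^*(\lambda)=\overline{h(\bar\lambda)}$, it follows that
\begin{equation}\label{eq:int}
|8\pi k^2u|^2=AA^*\log^2\lambda+(AB^*+A^*B)\log\lambda+BB^*,\qquad\lambda>0 .
\end{equation}
The Taylor coefficients of $A$ are the numbers $2\mu_p/(4^pp!^2)$ with $p$ odd. By the Weierstrass theorem, the corresponding powers $r^{2p}$ span a dense subspace of the continuous functions on $[R-\sqrt2a,R+\sqrt2a]$. Therefore
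\begin{equation}\label{eq:zero}
A(x,\cdot)\equiv0\quad\Longrightarrow\quad v(x,\cdot)\equiv0\ \text{ and }\ M(x,\cdot)\equiv0 .
\end{equation}

For $D\ge1$, let $\mathcal E(D)$ be the set of entire functions $\sum h_p\lambda^p$ with $|h_p|\le D^{p+1}/p!^2$. Since $\sum_p\binom jp^2\le4^j$, a product of two such functions lies in $\mathcal E(4D^2)$. If $\|S\|_{L^2}\le2$, then $v,w,A,B$ and the three coefficients in \eqref{eq:int} thus lie in $\mathcal E(C)$, uniformly in $x\in\Gamma_R$. Tails of such series are estimated by
\begin{equation}\label{eq:tail}
\sum_{p\ge n}\frac{t^{2p}}{p!^2}\le\left(\frac{t^n\ee^t}{n!}\right)^2\le\ee^{2t}\left(\frac{\ee t}{n}\right)^{2n},\qquad t>0,\ n\ge1 .
\end{equation}

Let $\theta_y$ be the polar angle of $y$, and let $\hat S(\xi)=\int\ee^{-\ii\xi\cdot y}S(y)\dd y$. For $j\in\mathbb Z$, define the entire function $\sigma_j(k)=\int I_j(k|y|)\ee^{-\ii j\theta_y}S(y)\dd y$. Graf's addition theorem \cite[\S11.3]{Wat} and the Jacobi--Anger expansion give
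\begin{gather}
M(x,k)=2\sum_jK_j(k|x|)\sigma_j(k)\ee^{\ii j\theta_x},\qquad
v(x,k^2)=\sum_j(-1)^jI_j(kR)\sigma_j(k)\ee^{\ii j\theta_x},\label{eq:graf}\\
\hat S(\xi)=\sum_j\sigma_j(-\ii|\xi|)\ee^{\ii j\theta_\xi}.\label{eq:JA}
\end{gather}

\subsection{Recovery from the odd moments}

\begin{lemma}\label{lem:linear}
There is a constant $C_1>0$ with the following property. Let $\kappa\ge1$ and $\|S\|_{L^2}\le2$. If $|\mu_p|\le\ee^{-C_1\kappa}$ on $\Gamma_R$ for all odd $p\le\kappa$, then
\[
\int_{|\xi|\le c\kappa}|\hat S(\xi)|^2\dd\xi\le C\ee^{-c\kappa}.
\]
\end{lemma}

\begin{proof}
For $x\in\Gamma_R$ and $y\in V_0$, the number $\tau=|x-y|^4$ lies between $\tau_0=(R-\sqrt2a)^4$ and $\tau_1=(R+\sqrt2a)^4$. Let $k>0$. The function $2\tau^{-1/2}K_0(-\ii k\tau^{1/4})$ is holomorphic on the disc $|\tau-\tau_1|\le\tau_1-\tau_0/2$. By the series of $K_0$, it is bounded there by $W_k=C(1+|\log k|)\ee^{Ck}$.

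Let $q\in[\kappa/3,\kappa]$ be the number of odd integers in $[1,\kappa]$, and take the Taylor polynomial of degree $q-1$ of this function at $\tau_1$. By Cauchy's estimates, its error on $[\tau_0,\tau_1]$ is at most $C\ee^{-cq}W_k$. Its coefficients in the basis $1,\tau,\dots,\tau^{q-1}$ have absolute sum at most $C^qW_k$. Multiply by $\tau^{1/2}S(y)$ and integrate. Since $\tau^{i+1/2}=|x-y|^{2(2i+1)}$, we obtain, for large $C_1$,
\[
|M(x,-\ii k)|\le W_k\left(C\ee^{-cq}+C^q\ee^{-C_1\kappa}\right)\le CW_k\ee^{-c\kappa},\qquad x\in\Gamma_R .
\]

Nicholson's formula \cite[\S13.73]{Wat},
\[
|K_j(-\ii t)|^2=\frac{\pi^2}4|H^{(1)}_j(t)|^2=2\int_0^\infty K_0(2t\sinh r)\cosh(2jr)\dd r,
\]
shows that $|K_j(-\ii t)|\ge|K_0(-\ii t)|\ge c(1+t)^{-1/2}$ for $t>0$. By \eqref{eq:graf}, \eqref{eq:JA} and Parseval's identity, the mean of $|\hat S|^2$ over $|\xi|=k$ is at most $C(1+|\log k|)^2\ee^{Ck-c\kappa}$. It remains to integrate over $k$ up to a small multiple of $\kappa$.
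\end{proof}

\section{Phase retrieval without auxiliary sources}\label{sec:pr}

The aim of this section is to separate the three terms of \eqref{eq:int} using only the admissible wave numbers. We first select well-spaced ones.

\begin{lemma}\label{lem:nodes}
Let $n$ be an integer with $N\le n\le L_N/3$. Then $\KK_N$ contains $3n$ numbers whose squares have mutual distances at least $h$, where $N^2/(hn)\le C(n/N)^3$.
\end{lemma}

\begin{proof}
The squares of any two elements of $\KK_N$ differ by at least $c$. If $n\ge N^{5/4}$ or $N<18^4$, then $N^2/n\le C(n/N)^3$, so any choice works.

Otherwise we use the greedy approximation of \cite{BC}. For $t\in[1,N^2]$, put $l_1=\lfloor\sqrt t\rfloor$ and $l_2=\lfloor(t-l_1^2)^{1/2}\rfloor$. Then $1\le|l|_\infty\le N$, $t-l_1^2\le2N$, and $0\le t-|l|^2\le3\sqrt N$. Apply this to $t=iN^2/(3n)$, $1\le i\le3n$. Since $N^2/(3n)\ge6\sqrt N$, the resulting values $|l|^2$ differ by at least $N^2/(6n)$.
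\end{proof}

\begin{lemma}\label{lem:sample}
Let $\alpha,\beta,\gamma\in\mathcal E(D)$ have real Taylor coefficients, and put
\[
G(\lambda)=\alpha(\lambda)\log^2\lambda+\beta(\lambda)\log\lambda+\gamma(\lambda),\qquad\lambda>0 .
\]
\begin{enumerate}
\item[(i)] Let $n$ be an integer and $N\le\kappa\le n\le L_N/3$. If $|G(k^2)|\le\delta$ for all $k\in\KK_N$, then
\[
\max_{|\lambda|\le\kappa^2}|\alpha(\lambda)|\le\left(\frac{C\kappa}{n}\right)^{2n}\left(1+\delta\left(\frac nN\right)^{11n}\right),
\]
where $C$ also depends on $D$.
\item[(ii)] If $G(k^2)=0$ for all $k\in\KK_\infty$, then $\alpha=\beta=\gamma=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\lambda_1<\dots<\lambda_{3n}$ be the squares given by Lemma \ref{lem:nodes}. They lie in $[k_0^2,CN^2]$, and
\[
\prod_{i'\ne i}|\lambda_i-\lambda_{i'}|\ge h^{3n-1}(i-1)!\,(3n-i)!\ge(hn/\ee)^{3n-1}.
\]
Let $E(\lambda)=\sum_pe_p\lambda^p$ be the real polynomial of degree less than $3n$ that interpolates $G$ at these points. Lagrange's formula gives
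\begin{equation}\label{eq:lag}
\sum_p|e_p|N^{2p}\le\delta\sum_i\prod_{i'\ne i}\frac{N^2+\lambda_{i'}}{|\lambda_i-\lambda_{i'}|}\le\delta\,C^n\left(\frac nN\right)^{9n}.
\end{equation}

Write $\alpha=\sum\alpha_p\lambda^p$ and fix $0\le j<n$. Set
\[
\vartheta=\lambda\frac{\mathrm d}{\mathrm d\lambda},\qquad \rho(t)=(t-j)^2\prod_{0\le p<n,\ p\ne j}(t-p)^3 .
\]
Since $(\vartheta-p)f=\lambda^{p+1}(\lambda^{-p}f)'$, Rolle's theorem places a zero of $(\vartheta-p)f$ between any two positive zeros of a real function $f$. Now $G-E$ has $3n$ zeros, and $\rho$ has degree $3n-1$. Hence $\rho(\vartheta)(G-E)$ vanishes at some $\lambda_*\in[k_0^2,CN^2]$.

We evaluate this function term by term, using
\[
\rho(\vartheta)\left(\lambda^p\log^q\lambda\right)=\partial_t^q\left(\rho(t)\lambda^t\right)\big|_{t=p},\qquad q=0,1,2 .
\]
All terms with $p<n$ disappear, except for $\alpha_j\rho''(j)\lambda^j$. Here
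\[
|\rho''(j)|=2\big(j!\,(n-1-j)!\big)^3\ge C^{-n}n!^3 .
\]
For $p\ge n$, Cauchy's estimate on $|t-p|\le1$ gives
\[
|\rho^{(q)}(p)|\le2(p+1)^{3n}\le2\ee^{3(p+1)}n!^3,\qquad q=0,1,2 .
\]
Moreover $(1+|\log\lambda_*|)^2\le C^n$, because $N\le n$. Thus
\[
|\alpha_j|\le\sum_{p\ge n}C^p\left(\frac1{p!^2}+|e_p|\right)\lambda_*^{p-j}.
\]
We insert $\lambda_*\le CN^2$ and recall that $e_p=0$ for $p\ge3n$. By \eqref{eq:tail} and \eqref{eq:lag},
\[
|\alpha_j|N^{2j}\le C^n\left(\left(\frac Nn\right)^{2n}+\delta\left(\frac nN\right)^{9n}\right).
\]
Multiply by $(\kappa/N)^{2j}\le(\kappa/N)^{2n}$ and sum over $j<n$. The remaining terms satisfy $\sum_{j\ge n}|\alpha_j|\kappa^{2j}\le(C\kappa/n)^{2n}$ by \eqref{eq:tail}. This proves (i).

(ii) Take $\delta=0$, $\kappa=N$ and $n=\lfloor L_N/3\rfloor$ in (i), and let $N\to\infty$. This gives $\alpha=0$. The same argument then applies to $G\log\lambda$, and finally to $G\log^2\lambda$.
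\end{proof}

\begin{theorem}\label{thm:real}
Let $S$ be a real-valued source and $x\in\Gamma_R$. The values $|u(x,k)|$, $k\in\KK_\infty$, determine the coefficients $\alpha,\beta,\gamma$ of $\log^2\lambda$, $\log\lambda$, $1$ in \eqref{eq:int}. If $\alpha\equiv0$, then $u(x,\cdot)\equiv0$. Otherwise, for one of the two entire square roots of $\alpha$,
\begin{equation}\label{eq:formula}
u(x,k)=\frac{2\pi\alpha(\lambda)\log\lambda+\pi\beta(\lambda)+\ii\left(\gamma(-\lambda)-\gamma(\lambda)-\pi^2\alpha(\lambda)\right)}{16\pi^2\lambda\sqrt{\alpha}(\lambda)},\qquad\lambda=k^2>0 .
\end{equation}
Furthermore, let $X\subset\Gamma_R$ be any infinite set. If two real-valued sources satisfy $|u_1|=|u_2|$ on $X\times\KK_\infty$, then $S_1=S_2$ or $S_1=-S_2$.
\end{theorem}

\begin{proof}
The first assertion is Lemma \ref{lem:sample}(ii), applied to the difference of two intensities. For real $S$, the functions $v$ and $w$ have real coefficients. Put $z(\lambda)=w(-\lambda)-w(\lambda)$. Then
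\[
\alpha=A^2,\qquad\beta=2Az,\qquad\gamma=z^2+\pi^2v(-\lambda)^2 .
\]
The case $\alpha\equiv0$ is covered by \eqref{eq:zero}. Since $z$ is odd,
\[
\gamma(-\lambda)-\gamma(\lambda)=\pi^2\left(v(\lambda)^2-v(-\lambda)^2\right)=\pi^2A\left(A+2v(-\lambda)\right).
\]
So the numerator in \eqref{eq:formula} equals $2\pi A(A\log\lambda+B)$. The formula follows from \eqref{eq:AB} with $\sqrt\alpha=A$, the singularities at the zeros of $A$ being removable.

For the last assertion, we have $A_1(x,\cdot)=\pm A_2(x,\cdot)$ at each $x\in X$. After replacing $S_2$ by $-S_2$ if necessary, the plus sign occurs infinitely often. The odd moments of $S_1-S_2$ are then trigonometric polynomials with infinitely many zeros, so they vanish. After normalizing $S_1-S_2$, Lemma \ref{lem:linear} with $\kappa\to\infty$ gives $S_1=S_2$.
\end{proof}

\section{Stability of the reconstruction}\label{sec:stab}

We now solve Problem \ref{pro:stab}. Put $\Lambda=|\log\varepsilon|\ge1$ and $T=\Lambda/\log(\ee+\Lambda/N)$, with $T=\infty$ for $\varepsilon=0$. Then $n_*=\min\{L_N,P,T\}$ and $1/2\le T\le\Lambda$.

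\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
Let $N,P\ge1$ and $0\le\varepsilon\le1/\ee$. If $S_1,S_2\in\mathcal A_s$ satisfy \eqref{eq:noise}, then
\[
\min_\pm\|S_1\pm S_2\|_{L^2}\le Cn_*^{-s}.
\]
\end{theorem}

\begin{proof}
Let $b\ge6$ be a constant, to be fixed in Step 3. Until then, no constant depends on $b$. Suppose first that the positive integers $N'\le N$ and $n$ satisfy
\begin{equation}\label{eq:par}
bN'\le n\le\min\{L_{N'}/3,P\},\qquad\varepsilon\,(n/N')^{11n}\le1 .
\end{equation}
Put $\kappa=n/b$ and $S_\pm=S_1\pm S_2$. Let $A_\pm$ and $\mu_p^\pm$ belong to $S_\pm$.

\emph{Step 1: one receiver.} Fix $x\in X_P$, and let $G=|8\pi k^2u_1|^2-|8\pi k^2u_2|^2$. By \eqref{eq:uM}, $k^2u_1$ and $k^2u_2$ are bounded by $C$ for $k\ge k_0$. Hence $|G|\le CN'^2\varepsilon\le C^n\varepsilon$ for $k\in\KK_{N'}$. The coefficient of $\log^2\lambda$ in $G$ is $A_1^2-A_2^2=A_+A_-$. By Lemma \ref{lem:sample}(i), and since $A_\pm\in\mathcal E(C)$, there is a constant $C_2$ such that
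\[
|A_+A_-|\le(C_2/b)^{2n},\qquad|A_\pm|\le C_2^n\qquad\text{for }|\lambda|\le\kappa^2 .
\]
For one of the two signs, $|A_\pm|\le(C_2/b)^n$ on at least half of the circle $|\lambda|=\kappa^2$. The function $\log|A_\pm/C_2^n|$ is subharmonic and nonpositive, and the Poisson kernel is at least $1/3$ on the disc of half the radius. Therefore
\[
|A_\pm|\le C_2^nb^{-n/6}\qquad\text{for }|\lambda|\le\kappa^2/2 .
\]
For this sign and all odd $p\le\kappa$, Cauchy's estimate gives
\begin{equation}\label{eq:mom}
|\mu_p^\pm(x)|\le p!^2(8/\kappa^2)^p\,C_2^nb^{-n/6}\le C^nb^{-n/6}.
\end{equation}

\emph{Step 2: a common sign.} One sign works in \eqref{eq:mom} for at least $P/2$ receivers. Fix this sign and an odd $p\le\kappa$. We have $2p+1\le3\kappa\le P/2$. Taking every $\lfloor P/(4p+2)\rfloor$-th of these receivers, we find $2p+1$ of them whose angles are at least $c/p$ apart modulo $2\pi$. The corresponding points $z_i$ of the unit circle satisfy
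\[
\prod_{i'\ne i}|z_i-z_{i'}|\ge(c/p)^{2p}p!^2\ge C^{-p}.
\]
Now $\ee^{\ii p\theta_x}\mu_p^\pm(x)$ is a polynomial of degree at most $2p$ in $\ee^{\ii\theta_x}$. By Lagrange's formula, $|\mu_p^\pm|\le C^nb^{-n/6}$ on all of $\Gamma_R$.

\emph{Step 3: the source.} Fix $b$ so large that the last bound is at most $\ee^{-C_1n}$. We use Lemma \ref{lem:linear} for $|\xi|\le c\kappa$ and, as in \cite{CIL}, the $H^s$ bound for $|\xi|>c\kappa$. This gives
\begin{equation}\label{eq:ns}
\|S_\pm\|_{L^2}^2\le C\ee^{-c\kappa}+C\kappa^{-2s}\le Cn^{-2s}.
\end{equation}

\emph{Step 4: choice of $n$ and $N'$.} Let $n=\lfloor\eta n_*\rfloor$ and $N'=\min\{N,\lfloor n/b\rfloor\}$, where $\eta=1/(11(1+\log2b))$. We may assume that $n_*$ is large, since otherwise the theorem is trivial. Then $N'\ge1$ and $bN'\le n\le P$. If $N'=N$, then $3n\le L_{N'}$ because $\eta\le1/3$. If $N'=\lfloor n/b\rfloor$, the same inequality holds because $L_{N'}/N'\to\infty$. Finally, for $\varepsilon>0$ we have $n/N'\le2b+\Lambda/N$, so
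\[
11n\log(n/N')\le11\eta T(1+\log2b)\log(\ee+\Lambda/N)=\Lambda .
\]
Thus \eqref{eq:par} holds, and \eqref{eq:ns} proves the theorem.
\end{proof}

The same proof applies to the planar Helmholtz problem of \cite{ZGLL}. There the field is a constant multiple of $M(x,-\ii k)$, and $-v(-\lambda)$ takes the place of $A$.

\subsection{Lower bound}

The estimate cannot be improved, even if $|\Delta u|$ is measured as well.

\begin{theorem}\label{thm:lower}
Let $N,P\ge1$ and $0\le\varepsilon\le1/\ee$. There are $S_1,S_2\in\mathcal A_s$ such that \eqref{eq:noise} holds both for $u$ and for $\Delta u$, and
\[
\min_\pm\|S_1\pm S_2\|_{L^2}\ge cn_*^{-s}.
\]
\end{theorem}

\begin{proof}
For a radial source only $\sigma_0$ is nonzero. By \eqref{eq:uM} and \eqref{eq:graf},
\begin{equation}\label{eq:rad}
|u|+|\Delta u|\le C\left(|\sigma_0(-\ii k)|+\ee^{-kR}|\sigma_0(k)|\right)\quad\text{on }\Gamma_R,\qquad k\ge k_0 .
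\end{equation}
Fix a real $\chi\in C_c^\infty(0,1)$, $\chi\ne0$. For $q\ge1$, the $q+1$ functions
\[
\chi\big((q+1)(2|y|/a-1)-i\big),\qquad0\le i\le q,
\]
have disjoint supports in $a/2<|y|<a$. On their span, $\|g\|_{H^s}\le Cq^s\|g\|_{L^2}$. This is immediate for integer $s$, and follows by interpolation for other $s$. Hence any $q$ real homogeneous linear conditions are met by a real radial source $g$ with
\begin{equation}\label{eq:g}
\|g\|_{H^s}=\tfrac12,\qquad\|g\|_{L^2}\ge cq^{-s}.
\end{equation}

Case (i): $n_*=L_N$. Take $q=2L_N$ and require $\sigma_0(k)=\sigma_0(-\ii k)=0$ for all $k\in\KK_N$. These conditions are real. By \eqref{eq:rad}, the pair $S_1=g$, $S_2=0$ works.

Case (ii): $n_*=P$. Take $S_1=cP^{-s}\chi(|y|/a)\sin(mP\theta_y)$ and $S_2=0$. The source $S_1$ is odd with respect to the line through the origin and any receiver. So $u_1=\Delta u_1=0$ on $X_P$ for all $k$.

Case (iii): $n_*=T$. We use a pair $f\pm g$ whose parts radiate in almost disjoint bands. This is the standard source of instability in phase retrieval \cite{CCD}. Let $g$ satisfy \eqref{eq:g} and $\int|y|^{2p}g\dd y=0$ for $0\le p<q$. By \eqref{eq:tail} and \eqref{eq:rad}, there is $C_3\ge1$ such that its field satisfies
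\begin{equation}\label{eq:ug}
|u_g|+|\Delta u_g|\le(C_3k/q)^{2q}\quad\text{on }\Gamma_R,\qquad k_0\le k\le q .
\end{equation}

Put $\eta=1/(\ee C_3)$. Fix a smooth radial $\varphi\ge0$ of integral one, supported in $|y|<a$. Then $|\hat\varphi(\xi)|\le\ee^{-c}$ for $|\xi|\ge\eta$. Let $f_0$ be the $q$-fold convolution of $q^2\varphi(q\,\cdot)$. It is supported in $|y|<a$ and has integral one, so $\|f_0\|_{L^2}\ge c$. Also $\hat f_0(\xi)=\hat\varphi(\xi/q)^q$. Splitting at $|\xi|=\eta q$, we find
\[
\|f_0\|_{H^s}^2\le Cq^{2s}\|f_0\|_{L^2}^2+Cq^{2s+2}\ee^{-cq}\le Cq^{2s}\|f_0\|_{L^2}^2 .
\]
Thus $f=f_0/(2\|f_0\|_{H^s})$ also satisfies \eqref{eq:g}. For this source, $|\sigma_0(k)|\le C\ee^{ak}$ and $\sigma_0(-\ii|\xi|)=\hat f(\xi)$. By \eqref{eq:rad},
\begin{equation}\label{eq:uf}
|u_f|+|\Delta u_f|\le C\ee^{-cq}\quad\text{on }\Gamma_R,\qquad k\ge\max\{k_0,\eta q\}.
\end{equation}

Let $S_1=f+g$ and $S_2=f-g$. Then $S_1,S_2\in\mathcal A_s$ and $\min_\pm\|S_1\pm S_2\|_{L^2}\ge cq^{-s}$. We claim that, on $\Gamma_R\times\KK_N$,
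\begin{equation}\label{eq:disc}
\big||u_1|-|u_2|\big|\le2\min\{|u_f|,|u_g|\}\le C\exp\big(-cq\log(\ee+q/N)\big),
\end{equation}
and likewise for $\Delta u$. If $q/N$ exceeds a large constant, this follows from \eqref{eq:ug} alone, because $k\le CN$. Otherwise the logarithm is bounded, and we use \eqref{eq:ug} for $k\le\eta q$ and \eqref{eq:uf} for $k>\eta q$.

Choose $q=\lceil C_4T\rceil$ with $C_4\ge1$. For $t\ge0$ we have $\ee+t/\log(\ee+t)\ge\sqrt{\ee+t}$. With $t=\Lambda/N$, this gives $q\log(\ee+q/N)\ge C_4\Lambda/2$. For large $C_4$, the right side of \eqref{eq:disc} is therefore at most $\varepsilon$, while $q\le CT$.
\end{proof}

The proof also shows when reference sources can help. Suppose that $\varepsilon\le\ee^{-N}$. Then $T\ge N/2$, so $q/N$ is large in Case (iii), and $|u_g|+|\Delta u_g|\le\varepsilon$ on $\Gamma_R\times\KK_N$. In all three cases, some source of norm at least $cn_*^{-s}$ then cannot be distinguished from zero even by phased data. In this range, knowledge of the phase does not improve the order of the error. On the other hand, if $\varepsilon>0$ is fixed and $N,P\to\infty$, the reference-free error stays at the order $|\log\varepsilon|^{-s}$. Without a reference, stability stops increasing once $N$ reaches $|\log\varepsilon|$.

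\section{Complex-valued sources}\label{sec:complex}

For a complex source, the leading coefficient $AA^*$ in \eqref{eq:int} no longer determines $A$. The remaining freedom is described by the following functions.

\begin{definition}
A \emph{flip factor} is a meromorphic function $Q=\omega\Pi^*/\Pi$, where $|\omega|=1$ and
\[
\Pi(\zeta)=\prod_i\left(1-\frac{\zeta}{\zeta_i}\right),\qquad\zeta_i\notin\RR,\qquad\sum_i|\zeta_i|^{-1/4}<\infty .
\]
The product may be empty, finite or infinite, and $\Pi$ and $\Pi^*$ are required to have no common zero.
\end{definition}

A flip factor has modulus one on $\RR$. We first consider a single receiver.

\begin{lemma}\label{lem:flip}
Let $x\in\Gamma_R$, and suppose that $|u_1(x,k)|=|u_2(x,k)|$ for all $k\in\KK_\infty$. Then there is a flip factor $Q$ such that
\[
v_2(x,\lambda)=Q(\lambda^2)v_1(x,\lambda),\qquad M_2(x,k)=Q(k^4)M_1(x,k).
\]
In particular, $|\Delta u_1(x,k)|=|\Delta u_2(x,k)|$ for all $k>0$.
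\end{lemma}

\begin{proof}
By \eqref{eq:int} and Lemma \ref{lem:sample}(ii),
\begin{equation}\label{eq:quad}
(A_1t+B_1)(A_1^*t+B_1^*)=(A_2t+B_2)(A_2^*t+B_2^*)
\end{equation}
as polynomials in $t$ over the field of meromorphic functions. If one of $A_1,A_2$ vanishes identically, so does the other, and $Q=1$ works by \eqref{eq:zero}. Otherwise, comparing roots shows that $B_2/A_2$ equals $B_1/A_1$ or $B_1^*/A_1^*$.

We exclude the second case. By \eqref{eq:AB}, the odd part of $B/A$ is
\[
\frac{\ii\pi}{2}\,\frac{v(\lambda)+v(-\lambda)}{v(\lambda)-v(-\lambda)} .
\]
Equating the odd parts of $B_2/A_2$ and $B_1^*/A_1^*$ shows that $v_1^*v_2$ is even. This function is entire of order at most $1/2$. It tends to zero as $\lambda\to-\infty$, because $I_0(\ii t)=J_0(t)$. Being even, it is bounded on $\RR$. The Phragm\'en--Lindel\"of principle in the two half-planes and Liouville's theorem give $v_1^*v_2\equiv0$, which contradicts $A_1A_2\not\equiv0$.

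Hence $B_2/A_2=B_1/A_1$. The even function $A_2/A_1$ has the form $Q(\lambda^2)$ with $Q$ meromorphic, and $B_2=Q(\lambda^2)B_1$. The odd part of $v$ is $A/2$, and the even part of $\ii\pi v$ is that of $B$. Thus $v_2=Q(\lambda^2)v_1$. Inserting this in $B_2=Q(\lambda^2)B_1$, we see that
\begin{equation}\label{eq:even}
w_2(\lambda)-Q(\lambda^2)w_1(\lambda)\quad\text{is even.}
\end{equation}

Next we show that $Q$ is a flip factor. By \eqref{eq:quad}, $QQ^*=1$. So the poles $\zeta_i$ of $Q$, listed with multiplicity, are non-real, and its zeros are the $\bar\zeta_i$. Write $\zeta_i=k_i^4$ with $|\arg k_i|<\pi/4$. The $k_i$ are zeros of $\ee^{-2Rk}v_1(k^2)$, which is bounded for $\Re k>0$. The Blaschke condition $\sum\Re k_i/(1+|k_i|^2)<\infty$ then gives $\sum|k_i|^{-1}<\infty$. Consequently the product $\Pi$ converges. By dominated convergence,
\begin{equation}\label{eq:type}
\max\left\{\log|\Pi(k^4)|,\log|\Pi^*(k^4)|\right\}\le\sum_i\log\left(1+|k/k_i|^4\right)=o(|k|).
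\end{equation}
The function $\Pi(\lambda^2)v_2(\lambda)/(\Pi^*(\lambda^2)v_1(\lambda))$ is entire and has no zeros. As a quotient of entire functions of order at most $1/2$, it has order at most $1/2$. By Hadamard's theorem it is a constant $\omega$. Thus $Q=\omega\Pi^*/\Pi$, and $|\omega|=1$.

Finally, by \eqref{eq:Mvw},
\[
\Pi(k^4)M_2(k)-\omega\Pi^*(k^4)M_1(k)=\Pi(k^4)w_2(k^2)-\omega\Pi^*(k^4)w_1(k^2).
\]
By \eqref{eq:even}, the right side is an entire function of $k^4$. The evanescent fields $M_1,M_2$ decay exponentially in the sector $|\arg k|\le\pi/4$, so by \eqref{eq:type} the left side tends to zero there. The map $k\mapsto k^4$ sends this sector onto $\mathbb C$. By Liouville's theorem both sides vanish. The assertion on $\Delta u$ follows from \eqref{eq:uM}.
\end{proof}

\begin{theorem}\label{thm:complex}
Let $S_1,S_2$ be sources with $\int S_1\ne0$, and let $X\subset\Gamma_R$ be infinite. The following are equivalent:
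\begin{enumerate}
\item[(i)] $|u_1|=|u_2|$ on $X\times\KK_\infty$;
\item[(ii)] $\hat S_2(\xi)=Q(|\xi|^4)\hat S_1(\xi)$ on $\RR^2$ for some flip factor $Q$;
\item[(iii)] $|u_1|=|u_2|$ and $|\Delta u_1|=|\Delta u_2|$ for all $|x|\ge R$ and $k>0$.
\end{enumerate}
These data fail to determine $S_1$ up to a constant of modulus one if and only if
\begin{equation}\label{eq:nonrad}
S_1=(\Delta^2-\zeta)f\quad\text{for some }\zeta\notin\RR\text{ and }f\in H^4(\RR^2)\text{ with }\operatorname{supp}f\subset V_0 .
\end{equation}
\end{theorem}

\begin{proof}
Assume (i). By real analyticity in $x$, it holds on all of $\Gamma_R$. Lemma \ref{lem:flip} gives a flip factor $Q_x$ for each $x\in\Gamma_R$. We show that $Q_x$ does not depend on $x$.

Since $v_1(x,0)=\int S_1\ne0$, there is a disc around $\lambda=0$, independent of $x$, on which
\[
Q_x(\lambda^2)=\frac{v_2(x,\lambda)}{v_1(x,\lambda)}=\sum_{p\ge0}d_p(x)\lambda^p .
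\]
The coefficients are continuous and the convergence is uniform. Suppose that $d_q$ is the first non-constant coefficient, and put $Z(\lambda)=\sum_{p<q}d_p\lambda^p$. As $\lambda\to0^+$, uniformly on $\Gamma_R$,
\[
v_2-Zv_1=\lambda^qd_q(x)\int S_1+O(\lambda^{q+1}),\qquad M_2-ZM_1=O(\lambda^q|\log\lambda|).
\]
By \eqref{eq:graf}, the $j$-th angular Fourier coefficient of the first function is that of the second multiplied by $(-1)^jI_j(kR)/(2K_j(kR))$. For $j\ne0$ this multiplier is $O(\lambda^{|j|})$. So all Fourier coefficients of $d_q$ with $j\ne0$ vanish, a contradiction. Hence $Q_x=Q$ for all $x$. By \eqref{eq:graf} and analytic continuation in $k$,
\begin{equation}\label{eq:sig}
\sigma_{2,j}(k)=Q(k^4)\sigma_{1,j}(k),\qquad j\in\mathbb Z .
\end{equation}
Now \eqref{eq:JA} gives (ii).

Conversely, (ii) implies \eqref{eq:sig} by \eqref{eq:JA} and analytic continuation. By \eqref{eq:graf} and \eqref{eq:uM}, $u_2=Q(k^4)u_1$ and $\Delta u_2=Q(k^4)\Delta u_1$ for $|x|\ge R$. This proves (iii), which contains (i).

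If \eqref{eq:nonrad} holds, then $S_2=(\Delta^2-\bar\zeta)f$ satisfies (ii) with a non-constant $Q$. So it has the same data as $S_1$ and is not a multiple of $S_1$. Conversely, suppose that (ii) holds with a non-constant $Q$, and let $\zeta$ be a pole of $Q$. The identity
\[
\Pi\big((\xi\cdot\xi)^2\big)\hat S_2(\xi)=\omega\Pi^*\big((\xi\cdot\xi)^2\big)\hat S_1(\xi)
\]
extends to $\mathbb C^2$. Hence $\hat S_1$ vanishes on the zero set of $(\xi\cdot\xi)^2-\zeta$. This polynomial has nonzero gradient there, so $\hat S_1/((\xi\cdot\xi)^2-\zeta)$ is entire. By \cite[Theorem 7.3.2]{Hor}, the equation $(\Delta^2-\zeta)f=S_1$ then has a solution supported in the convex hull of $\operatorname{supp}S_1$. It lies in $H^4$ because $\big||\xi|^4-\zeta\big|$ is comparable to $1+|\xi|^4$ on $\RR^2$.
\end{proof}

The condition on the mean cannot be dropped. The sources $\chi(|y|/a)\ee^{\ii\theta_y}$ and $\chi(|y|/a)\ee^{-\ii\theta_y}$ satisfy (iii) by \eqref{eq:graf}, but the quotient of their Fourier transforms is not radial. For complex sources of zero mean, Lemma \ref{lem:flip} still applies at each receiver, and we leave open how $Q_x$ can depend on $x$.

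\end{document}
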